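\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Smooth Continuous Knapsack with Ordered Bounds and Many Moment Constraints: Absolute Error Guarantees in Time Polynomial in $\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of $\sum_{i=1}^n f(x_i)$, for a smooth non-convex $f$ on $[0,1]$, when the first $d$ power sums of the variables are prescribed and the lower and upper bounds on $x_i$ are nondecreasing in $i$. Let $\Lambda=\|f^{(d+1)}\|_\infty/d!$. We prove that every feasible instance has duality gap at most $\Lambda/4$, whatever the value of $n$. For a probit objective this bound tends to zero as constraints are added. For feasible instances we also compute, to any number of digits, a feasible solution within an absolute error $\epsilon$ of the optimum. For each fixed bound on $\Lambda/\epsilon$, the time is polynomial in $d$, $\log n$, the remaining input and the number of digits. This covers every fixed probit objective and fixed $\epsilon$, with $d$ unrestricted. If $f^{(d+1)}$ has constant sign, an optimal solution can be computed to any number of digits in polynomial time. If one sign change is allowed, and $f$, $d$ and the binary numbers $n$ and $\epsilon$ are part of the input, approximating the optimum within $\epsilon$ is NP-hard.
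\end{abstract}

\section{Introduction}
We consider a continuous knapsack problem with non-uniform bounds and several nonlinear equations.

\begin{definition}
The Moment-Constrained Nonlinear Knapsack problem is
\begin{equation}\label{MNK}\tag{MNK}
\OPT=\max\Big\{F(x)=\sum_{i=1}^n f(x_i)\ :\ \sum_{i=1}^n x_i^k=M_k\ \ (1\le k\le d),\quad a\le x\le b\Big\},
\end{equation}
where $d\ge1$, $f\in C^{d+1}[0,1]$ and $0\le a_i\le b_i\le 1$. The bounds are \emph{ordered}: $a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n$.
\end{definition}

Fravel, Hildebrand and Travis \cite{FHT} solved the case of $d=1$, uniform bounds and an antisymmetric S-shaped $f$, using a number of operations that is independent of $n$. They proposed non-uniform bounds and additional inequalities as the next questions. Their motivating objective is the probit $f(t)=\Phi(\beta t-\beta_0)$, where $\Phi$ is the standard normal distribution function. There $x_i$ is the share of a group of voters in district $i$, and $F$ is an expected number of seats. The additional constraints studied here are equations, which fix the variance, skewness and higher moments of the shares.

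Bounds can be ordered whenever no interval $[a_i,b_i]$ lies in the interior of another. Some such assumption is needed. For intervals $[\frac12-w_i,\frac12+w_i]$, asking for $\sum(x_i-\frac12)=0$ and $\sum(x_i-\frac12)^2=\sum w_i^2$ is the partition problem, as in \cite{Ferson}.

In algorithmic statements the data are rational. Vectors are written as lists of values with binary multiplicities, and $r$ is the number of distinct pairs $(a_i,b_i)$. \emph{Polynomial time} therefore means polynomial in $d$, $r$, $\log n$ and the binary lengths of the remaining data, including tolerances. Feasible points may all be irrational, so we call $x$ \emph{$\delta$-feasible} if it obeys the bounds exactly and each equation within $\delta$. We measure the objective by
\[
\Lambda=\|f^{(d+1)}\|_\infty/d!.
\]
Fourier inversion gives $|\Phi^{(d+1)}|\le\frac1{2\pi}\int_\R|s|^de^{-s^2/2}\,ds\le\sqrt{d!/(2\pi)}$. For the probit we thus have
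\begin{equation}\label{eq:probit}
\Lambda\le\frac{|\beta|^{d+1}}{\sqrt{2\pi\, d!}}\le|\beta|e^{\beta^2/2}\qquad\text{for every }d.
\end{equation}

\paragraph{Prior work}
Before \cite{FHT}, S-shaped objectives under one linear constraint were treated by A\u{g}ral\i{} and Geunes \cite{AG} and by Srivastava and Bullo \cite{SB}. With several constraints, the standard tool is the Shapley--Folkman lemma; see Aubin and Ekeland \cite{AE} and Udell and Boyd \cite{UB}. The resulting bounds on the duality gap grow with the number of constraints, and the rounding does not preserve nonlinear equations.

For uniform bounds, the feasible points of \eqref{MNK} are equal-weight quadrature rules, whose extremal theory goes back to Bernstein; see \cite{Gautschi}. Points that optimize the next power sum have alternately simple and repeated entries. This is due to Ursell \cite{Ursell}, and in the setting of Vandermonde varieties to Arnold, Givental and Kostov \cite{Arnold,Kostov}. Recent accounts are given by Acevedo et al.\ \cite{ABDR} and Lien and Schabert \cite{LS}, and Yu, Imai and G\"uhne \cite{YIG} use the structure computationally for a few moments. These results, like the degree principle \cite{Timofte,Riener}, leave $n^{O(d)}$ patterns of multiplicities to examine.

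Several of our tools are classical. Sign-change certificates, alternating motions of nodes and polynomial bounds for step functions come from the Chebyshev--Markov--Krein theory \cite{KS}. Scaling is familiar from separable convex optimization \cite{HS}. Keeping only a few counts integral and applying Lenstra's algorithm \cite{Lenstra} is common in scheduling \cite{AAWY}. The hardness proof is in the spirit of results on simultaneous Diophantine approximation \cite{Lagarias}.

\paragraph{Contributions and outline}
The main result, Theorem~\ref{thm:main}, solves feasible instances of \eqref{MNK} within an absolute error $\epsilon$, in polynomial time for each fixed bound on $\Lambda/\epsilon$. The objective is supplied through a polynomial approximation, and nothing is assumed about its shape. The error does not grow with $n$, although the range of $F$ may be proportional to $n$. By \eqref{eq:probit}, the result applies to a fixed probit with any number of constraints (Corollary~\ref{cor:probit}). Its structural counterpart is Theorem~\ref{thm:gap}: on a feasible instance, every relaxed solution can be replaced by one that satisfies all the nonlinear equations exactly, at a cost of at most $\Lambda/4$.

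Section~\ref{sec:structure} studies the points that optimize the power sum of order $d+1$. Its main estimate has a constant that is polynomial in $d$ and independent of $n$. Section~\ref{sec:weighted} uses this estimate to find such points in polynomial time, which solves \eqref{MNK} to any precision when $f^{(d+1)}$ has constant sign (Theorem~\ref{thm:sign}). Section~\ref{sec:general} turns that algorithm into a repair procedure for general objectives. It also shows that, with $f$ and $d$ in the input, one sign change makes high precision NP-hard (Theorem~\ref{thm:hard}).

Our algorithms do not decide exact feasibility: on an infeasible instance they may return a $\delta$-feasible point. In the special case of \cite{FHT}, the algorithm given there remains faster and is exact.

\section{Structure of Extremal Solutions}\label{sec:structure}
Sorting a vector preserves ordered bounds, so we only consider sorted vectors. It is useful to allow $m$ variables with ordered bounds and positive real weights $w_i$ of sum $n$. Problem \eqref{MNK} has $m=n$ and unit weights. Put
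\[
\X=\{u\in\R^m: u_1\le\dots\le u_m,\ a\le u\le b\},\qquad p_k(u)=\sum_iw_iu_i^k,\qquad N_u(t)=\sum_{i:\,u_i>t}w_i.
\]
Integrals are over $[0,1]$ unless indicated. For $u,v\in\X$,
\[
F(u)=\sum_iw_if(u_i)=nf(0)+\int f'N_u,\qquad \int|N_u-N_v|=\sum_iw_i|u_i-v_i|.
\]
We say that $u$ and $v$ are \emph{$\gamma$-matched} if $|p_k(u)-p_k(v)|\le\gamma$ for $1\le k\le d$. The \emph{fiber} of $u$ consists of the points of $\X$ that are $0$-matched to it. We write
\[
P(u)=\frac{p_{d+1}(u)}{d+1}=\int t^dN_u.
\]

Let $q$ be monic of degree at most $d$, with all roots in $[0,1]$. The absolute values of its coefficients sum to at most $2^d$. If $|\xi|\le n$ and $0<\rho\le1$, then treating separately the points within $\rho$ of a root gives
\begin{equation}\label{eq:small}
\int|\xi|\le2dn\rho+\rho^{-d}\int|q\xi|.
\end{equation}
So $\int|\xi|\le\delta$ follows from a bound on $\int|q\xi|$ that has polynomially many bits.

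\begin{definition}
Fix $\sigma\in\{1,-1\}$ and let $\sigma_k=\sigma(-1)^{d-k}$. Extend all vectors, including $a$ and $b$, by $0$ at indices $j\le0$ and by $1$ at index $m+1$. Integers $i_0<\dots<i_d<i_{d+1}=m+1$ are \emph{pointers} for $u\in\X$ if, whenever $0\le k\le d$ and $i_k<j<i_{k+1}$,
\begin{equation}\label{eq:pointer}
u_j=\begin{cases}\min(b_j,u_{j+1})&\text{if }\sigma_k=1,\\ a_j&\text{if }\sigma_k=-1.\end{cases}
\end{equation}
The point $u$ is \emph{$\sigma$-extremal} if it has pointers with $i_0\le0$. We then write $y_k=u_{i_k}$ and $q_u(t)=\prod_{k=1}^d(t-y_k)$.
\end{definition}

Since $b$ is nondecreasing, the first case says that $u_j=\min(b_j,u_{i_{k+1}})$ throughout the range. An extremal point therefore has at most $d+2r$ distinct entries. For $d=1$ and bounds $[0,1]$, the extremal points are $(y,\dots,y)$ and $(0,\dots,0,y,1,\dots,1)$, which are two of the candidates in \cite{FHT}.

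\begin{lemma}[Sign certificate]\label{lem:cert}
Let $u$ be $\sigma$-extremal and let $v\in\X$. For $1\le k\le d$, let $c_k=y_k$ if $\sigma_k=-1$, and let $c_k$ be the point of $[y_{k-1},y_{k+1}]$ nearest to $v_{i_k}$ if $\sigma_k=1$. Put $c_0=0$, $c_{d+1}=1$ and $q(t)=\prod_{k=1}^d(t-c_k)$. Then $\sigma_k(N_u-N_v)\ge0$ on $(c_k,c_{k+1})$ for $0\le k\le d$. In particular, $\sigma q\,(N_u-N_v)\ge0$ on $(0,1)$.
\end{lemma}
\begin{proof}
The $c_k$ are nondecreasing because the signs alternate. Let $c_k<t<c_{k+1}$.

If $\sigma_k=1$, then $v_{i_k}<t<y_{k+1}$. An index with $v_j>t$ has $j>i_k$. Either $j\ge i_{k+1}$ or $u_j=\min(b_j,y_{k+1})$, and in both cases $u_j>t$. Hence $N_u(t)\ge N_v(t)$.

If $\sigma_k=-1$, then $y_k<t<v_{i_{k+1}}$. An index with $u_j>t$ has $j>i_k$. Either $j\ge i_{k+1}$ or $u_j=a_j$, and in both cases $v_j>t$. Hence $N_u(t)\le N_v(t)$.
\end{proof}

\begin{corollary}\label{cor:opt}
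If moreover $u$ and $v$ are $\gamma$-matched, then
\begin{equation}\label{eq:stable}
\sigma\big(P(u)-P(v)\big)\ge\int|q|\,|N_u-N_v|-2^d\gamma.
\end{equation}
A $\sigma$-extremal point is the unique maximizer of $\sigma P$ on its fiber. It also maximizes $F$ there whenever $\sigma f^{(d+1)}\ge0$.
\end{corollary}
\begin{proof}
Replacing $t^d$ by $q$ changes $\int t^d(N_u-N_v)$ by at most $2^d\gamma$. This gives \eqref{eq:stable}, and $\gamma=0$ gives the second claim. Let $g$ be the Hermite interpolant of $f'$ at the roots of $q$. Then $\deg g<d$, and $f'(t)-g(t)=q(t)f^{(d+1)}(z_t)/d!$ for some $z_t\in[0,1]$. On the fiber, $F(u)-F(v)=\int(f'-g)(N_u-N_v)\ge0$.
\end{proof}

The polynomial $q$ depends on $v$. We need an estimate for $q_u$, which does not, and whose product with $N_u-N_v$ can take both signs. The following lemma controls the cancellation.

\begin{lemma}\label{lem:step}
Let $E$ be a real-rooted polynomial of degree $d+1$ with $E(t)\ne0$. There is a polynomial $g$ of degree at most $d$ such that $|\mathbf 1[s>t]-g(s)|\le|E(s)/E(t)|$ for all real $s$.
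\end{lemma}
\begin{proof}
Assume $t=0$. Then $E(0)/E(s)$ is a product of factors $(1+\alpha s)^{-1}$ and $(1-\alpha's)^{-1}$ with $\alpha,\alpha'>0$. Apply repeatedly the identity
\[
\frac1{(1+\alpha s)(1-\alpha's)}=\frac{\alpha}{\alpha+\alpha'}\cdot\frac1{1+\alpha s}+\frac{\alpha'}{\alpha+\alpha'}\cdot\frac1{1-\alpha's}.
\]
This writes $E(0)/E(s)$ as a convex combination of nonempty subproducts, each with factors of only one kind. Let $A(s)$ collect the terms of the first kind and $B(s)$ those of the second. Then $0\le A\le1$ for $s\ge0$, and $0\le B\le1$ for $s\le0$. The polynomial $g=BE/E(0)$ has degree at most $d$, and $1-g=AE/E(0)$.
\end{proof}

\begin{theorem}[Growth away from an extremal point]\label{thm:growth}
Let $K=3(d+1)^3$. If $u$ is $\sigma$-extremal and $v$ lies in its fiber, then
\[
\int|q_u|\,|N_u-N_v|\le K\sigma\big(P(u)-P(v)\big).
\]
\end{theorem}
\begin{proof}
\emph{Reduction to $d+1$ intervals.} For $u_j\ne v_j$, let $\xi_j$ be the indicator of the open interval between $u_j$ and $v_j$, multiplied by the sign of $u_j-v_j$. Intervals of opposite signs are disjoint, since both vectors are sorted. Also $N_u-N_v=\sum w_j\xi_j$ almost everywhere.

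The vectors $\lambda\ge0$ for which $\sum\lambda_j\xi_j$ is orthogonal to all polynomials of degree less than $d$ form a cone defined by $d$ equations. It contains $(w_j)$, and its extreme rays have at most $d+1$ nonzero entries. Both sides of the desired inequality are additive on this cone. It suffices, then, to take a nonzero $\xi=\sum\lambda_j\xi_j$ from an extreme ray and prove that
\[
\int|q_u\xi|\le K\Delta,\qquad\text{where }\Delta=\sigma\int t^d\xi.
\]

By orthogonality, $\xi$ has at least $d$ sign changes. It is therefore nonzero somewhere in each of the $d+1$ windows $(c_k,c_{k+1})$ of Lemma~\ref{lem:cert}. Adjacent windows have opposite signs, so each window contains exactly one of the intervals of $\xi$. Let $I_k$ be the interval in window $k$, and let $j$ be its index. Write $e_k=u_j$ and $s_k=v_j$, and rename its coefficient $\lambda_k$.

\emph{Interlacing.} We claim that $y_k\le e_k\le y_{k+1}$. Suppose $\sigma_k=1$. Then $e_k\le c_{k+1}=y_{k+1}$. For $k\ge1$ we have $u_j>c_k\ge y_{k-1}$ and $u_j>v_j\ge a_j$, so \eqref{eq:pointer} forces $j\ge i_k$. Suppose instead that $\sigma_k=-1$. Then $e_k\ge c_k=y_k$. For $k<d$ we have $u_j<c_{k+1}\le y_{k+2}$ and $u_j<v_j\le b_j$, so \eqref{eq:pointer} forces $j\le i_{k+1}$. The remaining cases follow from $y_0=0$ and $y_{d+1}=1$.

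Put $E(t)=\prod_{k=0}^d(t-e_k)$ and $E_l(t)=E(t)/(t-e_l)$. The roots of $q_u$ interlace those of $E$. After cancelling common factors, $q_u/E$ thus has simple poles with nonnegative residues of sum $1$. So $q_u$ is a convex combination of the $E_l$, and it suffices to bound each $\int|E_l\xi|$.

\emph{A pointwise bound.} For a polynomial $g$ we have $\int g'\xi=\sum_k\lambda_k(g(e_k)-g(s_k))$, which vanishes if $\deg g\le d$. The order of the intervals gives $\sigma E(s_k)\le0$ for every $k$. Taking $g=E$ yields
\[
\sum_k\lambda_k|E(s_k)|=(d+1)\Delta.
\]
Fix $t\in I_k$ and let $\chi(s)=\mathbf 1[s>t]-g(s)$, with $g$ from Lemma~\ref{lem:step}. Then $\sum_l\lambda_l(\chi(e_l)-\chi(s_l))=\sigma_k\lambda_k$, and $\chi$ vanishes at every $e_l$. Hence
\begin{equation}\label{eq:pointwise}
\lambda_k|E(t)|\le(d+1)\Delta\qquad\text{on the closure of }I_k.
\end{equation}

Let $t_0$ maximize $|E_l|$ on this closure, let $t_1$ be the endpoint farthest from $e_l$, and put $t=(d\,t_0+t_1)/(d+1)$. No root of $E$ lies in $I_k$. Therefore $|t-e_l|\ge|I_k|/(d+1)$ and
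\[
|E_l(t)|\ge\Big(\frac d{d+1}\Big)^d|E_l(t_0)|\ge\frac13|E_l(t_0)|.
\]
Now \eqref{eq:pointwise} gives $\lambda_k\int_{I_k}|E_l|\le3(d+1)^2\Delta$. Summing over $k$ completes the proof.
\end{proof}

\section{A Weighted Model}\label{sec:weighted}
Requiring groups of consecutive variables to be equal produces a problem with integer weights and a smaller $m$. We first find extremal points in time polynomial in $m$, and then show how to choose the groups.

\subsection{Moving the Variables}
Fix an integer $D\ge4d^2$. A \emph{grid point} is a vector with entries in $\frac1D\Z$.

\begin{lemma}\label{lem:move}
Let $W_0,\dots,W_d$ be positive integers of sum at most $n$. Let $\Q\subseteq\{\zeta:0\le\zeta_0\le\dots\le\zeta_d\le1\}$ contain a grid point $z$, and put $\mathcal C=\{\zeta:\sigma_k(\zeta_k-z_k)\ge0\text{ for all }k\}$. With time and membership tests polynomial in $d$, $\log n$ and $\log D$, one can find grid points $z'\in\mathcal C\cap\Q$ and $z''\in\mathcal C\setminus\Q$ that differ by $1/D$ in one coordinate and satisfy
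\[
\sum_kW_k\big((z''_k)^j-z_k^j\big)=O(nd^2/D)\qquad(1\le j\le d).
\]
\end{lemma}
\begin{proof}
Starting from $\zeta_k=z_k+2k/D$, we follow the differential equation
\[
\dot\zeta_k=V_k(\zeta)=\frac{\sigma}{W_k\prod_{l\ne k}(\zeta_k-\zeta_l)}.
\]
The sign of $V_k$ is $\sigma_k$. The sums $\sum_kW_k\zeta_k^j$ with $j\le d$ are constant, because a divided difference of order $d$ annihilates $t^{j-1}$. Let $[\zeta]$ be the grid point obtained by subtracting the shifts $2k/D$ and rounding down. While $[\zeta]\in\Q$, the coordinates lie in $[0,1+1/d]$ and the gaps $\zeta_k-\zeta_{k-1}$ lie in $[1/D,2]$.

For a step from such a point, put
\[
\rho_k=\frac1{16d}\min_{l\ne k}|\zeta_k-\zeta_l|,\qquad T=\min_k\frac{\rho_k}{2|V_k(\zeta)|}.
\]
On the complex polydisc about $\zeta$ with radii $\rho_k$, the relative change in each $V_k$ is at most $(1-\frac1{8d})^{-d}-1\le\frac17$. The solution is thus holomorphic, and stays in the polydisc, for complex times of modulus at most $T$. On $[0,T/2]$ its Taylor polynomial of order $L$ has error at most $2^{-L}$. The coefficients are found by power series recursion. They have polynomial length, since the $j$th derivative is an integer combination of products of $O(jd)$ factors $1/W_k$ and $1/(\zeta_k-\zeta_l)$, and Cauchy's estimate bounds its size. We advance by $T/2$ and round to a fixed precision, always making the error in coordinate $k$ in direction $\sigma_k$.

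A coordinate attaining the minimum in $T$ moves by at least $\rho_k/5$. Its neighbors move in the opposite direction, so some gap changes by at least $1/(80d)$ of its value. Each gap is monotone throughout. Hence $[\zeta]$ leaves $\Q$ within $O(d^2\log D)$ steps. We choose the precision so that the errors over all steps sum to at most $1/(4D)$.

Bisection in the last step gives two points at distance at most $1/D$ in the maximum norm, with $[\zeta]\in\Q$ for one and not for the other. Both rounded points lie in $\mathcal C$. Passing between them one coordinate at a time gives $z'$ and $z''$. Only the shifts and roundings have changed the power sums, by $O(nd^2/D)$ in total.
\end{proof}

\begin{prop}[Sweep]\label{prop:sweep}
Suppose that the weights are integers and that $a$, $b$ and $u\in\X$ are grid points. In time polynomial in $m$, $d$, $\log n$ and $\log D$, one can find a $\sigma$-extremal grid point that is $O(nm^2d^3/D)$-matched to $u$.

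A rational target $T>\sigma P(u)$ may also be supplied. Then the procedure either ends as above with $\sigma P<T$, or stops at an equally well matched grid point of $\X$ with $T\le\sigma P\le T+n/D$.
\end{prop}
\begin{proof}
Start with $i_k=m-d+k$, for which \eqref{eq:pointer} is vacuous. Repeat the following while $i_0\ge1$.

Call $k$ \emph{blocked} if the index $j=i_k$ itself satisfies the case of \eqref{eq:pointer} belonging to $\sigma_k$. If some $k$ is blocked, decrease $i_k$ by one, and decrease $i_{k-1},i_{k-2},\dots$ as needed to keep the sequence strictly increasing. The result is again a sequence of pointers.

Otherwise, form a group of indices for each $k$. The group is $\{i_k\}$ if $\sigma_k=1$, and is $\{j\le i_k:u_j=u_{i_k}\}$ if $\sigma_k=-1$. The groups are disjoint and consist of positive indices, because no $k$ is blocked. We move group $k$ in direction $\sigma_k$. The inequalities of $\X$ whose slack can decrease under such a motion are all strict at present. Let $W_k$ be the weight of group $k$. Let $\Q$ consist of the positions in $\mathcal C$ at which these inequalities remain strict and, if there is a target, $\sigma P<T$. Move to the point $z''$ of Lemma~\ref{lem:move}.

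Slacks are multiples of $1/D$, so the new point is in $\X$. Condition \eqref{eq:pointer} persists. Indeed, entries required to equal $a_j$ have not moved, and an entry required to equal $\min(b_j,u_{i_{k+1}})$ has either moved with group $k+1$ or stayed at $b_j$. If the target has been reached, we stop. If not, an inequality has become tight, so some $k$ is now blocked or some group has grown.

There are thus $O(m)$ moves between changes of the pointers, and the pointers change at most $(d+1)m$ times.
\end{proof}

\begin{corollary}\label{cor:exist}
For all real ordered bounds and positive real weights, each fiber contains exactly one $\sigma$-extremal point.
\end{corollary}
\begin{proof}
Approximate the weights by rationals, which can be scaled to integers. Round the bounds and a point of the fiber down to increasingly fine grids, and apply Proposition~\ref{prop:sweep}. A subsequence of the outputs converges and has constant pointers, and \eqref{eq:pointer} passes to the limit. Uniqueness follows from Corollary~\ref{cor:opt}.
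\end{proof}

\subsection{Choosing the Groups}
We return to $n$ variables of unit weight. Given $x\in\X$, let $S$ consist of $0$, $n$ and the indices $0<i<n$ with $(x_i,a_i,b_i)\ne(x_{i+1},a_{i+1},b_{i+1})$. Put $\eta=1/(2K)$ and define
\[
\ell_0=0,\qquad\ell_{j+1}=\ell_j+\max(1,\lfloor\eta\ell_j\rfloor),\qquad G=\{s\pm\ell_j:s\in S,\ j\ge0\}\cap[0,n].
\]
Then $|G|=O(|S|d^3\log 2n)$. A \emph{cell} is a set of indices $(i,i']$ with $i,i'$ consecutive in $G$. Let $U(x)$ be the maximum of $\sigma P$ on the fiber of $x$.

\begin{theorem}[Halving the gap]\label{thm:half}
The fiber of $x$ contains a point $x'$ that is constant on every cell and satisfies
\[
\sigma P(x')-\sigma P(x)\ge\tfrac12\big(U(x)-\sigma P(x)\big).
\]
\end{theorem}
\begin{proof}
Let $\pi(i)$ be the largest element of $G$ not exceeding $i$. For each $s\in S$, a cell of length at least $2$ lies in some $s\pm[\ell_j,\ell_{j+1}]$, and its length is then at most $\eta\ell_j$. Hence
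\begin{equation}\label{eq:cells}
i-\pi(i)\le\eta|z-s|\qquad\text{for }s\in S\text{ and }\pi(i)\le z\le i.
\end{equation}

We transfer the weight of each cell continuously to its last index. For $0\le\theta\le1$, put $\pi_\theta(i)=(1-\theta)i+\theta\pi(i)$ and $w_i^\theta=\pi_\theta(i)-\pi_\theta(i-1)$. These weights are positive for $\theta<1$. The corresponding counting function of $v\in\X$ is
\[
N_v^\theta(t)=n-\pi_\theta\big(\#\{i:v_i\le t\}\big).
\]
Since $\#\{i:x_i\le t\}\in S$, we have $N_x^\theta=N_x$. Also, \eqref{eq:cells} gives
\begin{equation}\label{eq:shift}
|N_v^\theta-N_v^{\theta'}|\le\eta\,|\theta-\theta'|\,|N_v^\theta-N_x|.
\end{equation}

For $\theta<1$, let $u^\theta$ be the $\sigma$-extremal point in the fiber of $x$ for the weights $w^\theta$. Put $\Delta(\theta)=\sigma\int t^d(N^\theta_{u^\theta}-N_x)$. Apply Lemma~\ref{lem:cert} with weights $w^\theta$ to $u=u^\theta$ and $v=u^{\theta'}$. The functions $N_u^\theta$ and $N_v^{\theta'}$ have the same integrals against polynomials of degree less than $d$, so
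\begin{equation}\label{eq:diff}
\begin{split}
\Delta(\theta)-\Delta(\theta')=\sigma\int q\,(N_u^\theta-N_v^{\theta'})
&\ge\sigma\int q\,(N_v^\theta-N_v^{\theta'})\\
&\ge-\eta\,|\theta-\theta'|\int|q|\,|N_v^\theta-N_x|.
\end{split}
\end{equation}
Exchanging $\theta$ and $\theta'$ shows that $\Delta$ is Lipschitz. As $\theta'\to\theta$, every limit point of $u^{\theta'}$ is therefore optimal for the weights $w^\theta$, and equals $u^\theta$ by uniqueness. Thus $v\to u$, and the formula for the $c_k$ gives $q\to q_u$.

By Theorem~\ref{thm:growth}, the last integral in \eqref{eq:diff} has limit at most $K\Delta(\theta)$. Consequently $\Delta'\ge-\eta K\Delta=-\Delta/2$ almost everywhere, and $\Delta(\theta)\ge e^{-1/2}\Delta(0)$.

Let $u^1$ be a limit point of $u^\theta$ as $\theta\to1$. Define $x'$ on each cell to be the value of $u^1$ at the last index of the cell. The bounds are constant on cells, so $x'\in\X$. Since $N_{x'}=N^1_{u^1}$, this point is in the fiber of $x$ and gains at least $\Delta(0)/2$.
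\end{proof}

\begin{prop}\label{prop:scale}
Given a rational $x\in\X$ and $\gamma>0$, one can compute in polynomial time a point of $\X$ within $\ell_1$-distance $\gamma$ of the $\sigma$-extremal point $\bar x$ in the fiber of $x$.
\end{prop}
\begin{proof}
Starting from $x^0=x$, construct the cells of $x^j$. Treat each cell as one weighted variable and sweep to obtain $x^{j+1}$. Every output has at most $d+2r$ distinct entries, so all the weighted problems have polynomial size. Given $\zeta>0$, we can choose one denominator $D$ in advance so that consecutive iterates are $\zeta$-matched.

By \eqref{eq:stable}, the values of $U$ at $\zeta$-matched points differ by at most $2^d\zeta$. By the same inequality in the weighted problem, the sweep loses at most $2^d\zeta$ against the point of Theorem~\ref{thm:half}. The gaps $\Gamma_j=U(x^j)-\sigma P(x^j)$ thus satisfy $\Gamma_0\le n$ and $\Gamma_{j+1}\le\Gamma_j/2+2^{d+1}\zeta$. After $L$ rounds, \eqref{eq:stable} gives
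\[
\int|q|\,|N_{\bar x}-N_{x^L}|\le n2^{-L}+2^{d+2}(L+1)\zeta.
\]
By \eqref{eq:small}, polynomial values of $L$ and $\log(1/\zeta)$ suffice.
\end{proof}

\begin{theorem}\label{thm:sign}
Given the constraints of \eqref{MNK}, a sign $\sigma$ and $\delta>0$, one can in polynomial time either correctly report infeasibility or find a $\delta$-feasible $x\in\X$. If the instance is feasible, $x$ is within $\ell_1$-distance $\delta$ of a point that is optimal for every $f$ with $\sigma f^{(d+1)}\ge0$.
\end{theorem}
\begin{proof}
We satisfy the equations one at a time, with tolerances $\gamma_{k+1}=(k+2)2^k\gamma_k$ for a small $\gamma_1$. If the first equation can be met, it can be met on the segment from $a$ to $b$.

Suppose $x$ meets the first $k$ equations within $\gamma_k$. Use the preceding results with $k$ in place of $d$. First sweep once, grouping the variables that have equal values and bounds. This reduces the number of distinct entries to at most $k+2r$. If now $p_{k+1}(x)\ne M_{k+1}$, let $\sigma'$ be the sign of $M_{k+1}-p_{k+1}(x)$. Run the iteration of Proposition~\ref{prop:scale} with sign $\sigma'$, and stop if a sweep reaches the target $T=\sigma'M_{k+1}/(k+1)$.

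If the instance is feasible, \eqref{eq:stable} shows that the maximum of $\sigma'P$ on the fiber from which this stage started is at least $T-2^k\gamma_k$. With sufficient precision, we therefore finish with the first $k+1$ equations met within $\gamma_{k+1}$. If this fails, we report infeasibility. Note that $\gamma_d=2^{O(d^2)}\gamma_1$.

Finally, apply Proposition~\ref{prop:scale} with order $d$ and sign $\sigma$. It approximates an extremal point $\bar x$ that is $\gamma_d$-feasible. On a feasible instance, let $x^*$ be the feasible $\sigma$-extremal point, which is optimal by Corollary~\ref{cor:opt}. Using \eqref{eq:stable} in both directions gives $\int|q|\,|N_{x^*}-N_{\bar x}|\le2^{d+1}\gamma_d$. By \eqref{eq:small}, a $\gamma_1$ with polynomially many bits suffices.
\end{proof}

\section{General Objectives}\label{sec:general}
For general $f$, no extremal point need be optimal. We use extremal points instead to restore the equations after rounding.

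\begin{lemma}[Repair]\label{lem:repair}
Let $u,v\in\X$.
\begin{enumerate}
\item[(a)] The fiber of $v$ contains a point $x$ such that $N_x-N_u$ has at most $d-1$ sign changes.
\item[(b)] For rational $u,v$ and $\gamma>0$, one can compute in polynomial time an $x\in\X$ that is $2d\gamma$-matched to $v$ and satisfies $\int|N_x-N_u-\xi|\le2\gamma$ for some step function $\xi$ with at most $d-1$ sign changes.
\end{enumerate}
\end{lemma}
\begin{proof}
The coordinatewise minimum and maximum of $u$ and $v$ are ordered bounds. For these bounds, let $x^+$ be the $1$-extremal point in the fiber of $v$. For the bounds formed in the same way from $u$ and $x^+$, let $x$ be the $(-1)$-extremal point in the fiber of $x^+$.

The point $u$ obeys both sets of bounds, and $\xi=N_x-N_u$ lies pointwise between $0$ and $N_{x^+}-N_u$. Lemma~\ref{lem:cert} therefore gives monic polynomials $q^+,q^-$ of degree $d$ with $q^+\xi\ge0\ge q^-\xi$. So $(q^+-q^-)\xi>0$ almost everywhere on the set where $\xi\ne0$. Since $\deg(q^+-q^-)<d$, this proves (a).

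For (b), use Proposition~\ref{prop:scale} twice. The first call gives an approximation $\tilde x$ to $x^+$, which replaces $x^+$ in the second call. Let $\bar x$ be the exact extremal point of the second call, and put $\bar\xi=N_{\bar x}-N_u$. Again $q^-\bar\xi\le0$. Where $q^+\bar\xi<0$, we have
\[
|\bar\xi|\le|N_{\tilde x}-N_u|\le|N_{\tilde x}-N_{x^+}|.
\]
Setting $\bar\xi$ to zero on that set changes it by at most $\gamma$ in $L^1$ and gives the required $\xi$. Each call changes the first $d$ power sums by at most $d\gamma$.
\end{proof}

\subsection{Continuous Relaxation}
A \emph{profile} is a nonincreasing real function $N$ on $[0,1]$ with $N_a\le N\le N_b$. Its value is $F(N)=nf(0)+\int f'N$. It is \emph{feasible} if $\int kt^{k-1}N=M_k$ for $1\le k\le d$. A profile is the sum of its layers
\[
\psi_i=\min\big(1,\max(0,N-n+i)\big),\qquad 1\le i\le n,
\]
and $\psi_i$ is almost everywhere the tail function of a probability distribution on $[a_i,b_i]$. Conversely, every sum of such tail functions is a profile. By the minimax theorem, the best value of a feasible profile is thus the Lagrangian bound for \eqref{MNK}.

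The \emph{rounding} of $N$ is the point $u\in\X$ with $u_i=\int\psi_i$.

\begin{lemma}\label{lem:round}
Let $R\ge1$ be an integer, and let $N$ be a profile that is integral at $1/R,\dots,(R-1)/R$. Let $u$ be its rounding, and let $\xi$ be a step function with at most $d-1$ sign changes. There is a polynomial $g$ of degree less than $d$ with
\[
\|f'-g\|_\infty\le\Lambda\qquad\text{and}\qquad\Big|\int(f'-g)(N_u+\xi-N)\Big|\le\frac\Lambda{4R}.
\]
\end{lemma}
\begin{proof}
If $\xi$ is not almost everywhere zero, divide $[0,1]$ into $d$ intervals $J$ on each of which $\xi$ has one sign and a nonzero integral. Choose $g$ so that $\int_J(f'-g)\xi=0$ for each $J$. This linear system is nonsingular, since a solution of the homogeneous system has a zero inside every $J$. Likewise, $f'-g$ has $d$ distinct zeros. If $\xi=0$ almost everywhere, let $g$ interpolate $f'$ at any $d$ points.

In both cases $\int(f'-g)\xi=0$, and the interpolation error formula gives $\|f'-g\|_\infty\le\Lambda$. By Rolle's theorem, $g'$ interpolates $f''$ at points $z_1,\dots,z_{d-1}$. The error formula and the arithmetic--geometric mean inequality give
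\begin{equation}\label{eq:variation}
\int|f''-g'|\le d\Lambda\int\prod_{j=1}^{d-1}|t-z_j|\le\Lambda.
\end{equation}

Put $H(t)=\int_0^t(N_u-N)$, and write $N_u-N=\sum_i(\mathbf 1[t<u_i]-\psi_i)$. The $i$th term has integral zero, and it vanishes almost everywhere outside the interval on which $0<\psi_i<1$. These intervals are disjoint. By integrality, each has length at most $1/R$. If such an interval has endpoints $\alpha\le\alpha'$ and $p=\psi_i(u_i)$, then on it
\[
0\le H\le\min\big((u_i-\alpha)(1-p),\ (\alpha'-u_i)p\big)\le(\alpha'-\alpha)p(1-p)\le\frac1{4R}.
\]
Elsewhere $H=0$, and $H(0)=H(1)=0$. Integrate by parts and use \eqref{eq:variation}.
\end{proof}

\begin{theorem}[Duality gap]\label{thm:gap}
Suppose that \eqref{MNK} is feasible. For every feasible profile $N$ there is a feasible point $x$ such that, for all $f\in C^{d+1}[0,1]$ at once,
\[
|F(x)-F(N)|\le\frac{\|f^{(d+1)}\|_\infty}{4\,d!}.
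\]
In particular, the duality gap is at most $\Lambda/4$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:repair}(a) to the rounding $u$ of $N$ and any feasible $v$. The resulting $x$ does not depend on $f$. Take $R=1$ and $\xi=N_x-N_u$ in Lemma~\ref{lem:round}. Both $x$ and $N$ are feasible, so $\int g(N_x-N)=0$. Hence $F(x)-F(N)=\int(f'-g)(N_x-N)$.
\end{proof}

\subsection{Integer Counts}
Lemma~\ref{lem:round} shows that $R-1$ integrality conditions divide the loss by $R$, regardless of $d$. To impose them, we use three results from \cite[Sections 6.4, 6.5 and 6.7]{GLS}. They concern rational polytopes with a known polynomial bound on the encoding length of their vertices or facets.
\begin{enumerate}
\item[(i)] Linear optimization and separation are polynomially equivalent.
\item[(ii)] Given separation, a rational point of the polytope can be written as a convex combination of vertices in polynomial time.
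\item[(iii)] Given separation in fixed dimension, one can find an integer point, or show that there is none, in polynomial time.
\end{enumerate}

\begin{theorem}\label{thm:main}
Fix an integer $R\ge1$. Suppose we are given the constraints of \eqref{MNK}, rationals $\epsilon,\delta>0$ and $B\ge\max(1,\|f'\|_\infty)$, and the list of coefficients of a rational polynomial $\tilde f$ with $\|f-\tilde f\|_\infty\le\epsilon/(16n)$. Assume that $\Lambda\le R\epsilon$. In polynomial time one can either correctly report infeasibility or find a $\delta$-feasible point $x$. If the instance is feasible, there is an exactly feasible $x^\circ$ with
\[
\|x-x^\circ\|_1\le\delta\qquad\text{and}\qquad F(x^\circ)\ge\OPT-\epsilon.
\]
\end{theorem}
\begin{proof}
Let $\gamma>0$ be a small tolerance, chosen below. By Theorem~\ref{thm:sign}, we either report infeasibility or obtain a $\gamma$-feasible $v\in\X$.

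\emph{Finding a profile.} Let $D$ be a multiple of $R$ and of the denominators of the bounds, with $nd/D\le\gamma$ and $nB/D\le\epsilon/8$. Consider nonnegative measures $\mu$ of mass $n$ on $\Omega=\{0,1/D,\dots,1\}$, and put $N(t)=\mu((t,1])$. We maximize $\int\tilde f\,d\mu$ subject to the following conditions: $N$ is a profile, $N(j/R)$ is an integer for $0<j<R$, and $|\int t^kd\mu-M_k|\le\gamma$ for $1\le k\le d$.

Let $0=t_0<\dots<t_J=1$ list the values of the bounds and the multiples of $1/R$. The profile condition says that
\[
\mu((t_j,1])\le N_b(t_j)\quad\text{and}\quad\mu([t_{j+1},1])\ge N_a(t_j)\qquad(0\le j<J).
\]
The problem therefore involves $\mu$ only through the point $\int\Theta\,d\mu$ of the polytope $n\operatorname{conv}\Theta(\Omega)$, where
\[
\Theta(t)=\big(t,\dots,t^d,\ \tilde f(t),\ (\mathbf 1[t>t_j])_j,\ (\mathbf 1[t\ge t_j])_j\big).
\]
Linear optimization over this polytope means maximizing a univariate piecewise polynomial over $\Omega$. Root isolation does this in polynomial time, since only grid points at or next to breakpoints and critical points matter.

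Intersect the polytope with the linear constraints above and a lower bound on the objective, and project onto the $R-1$ integer coordinates. Repeated use of (i) gives separation for the intersection and for the projection. By (iii) and binary search, we find integer coordinates that are optimal within $\epsilon/8$. Fixing them and using (i) and (ii) gives a rational $\mu$ with polynomially many atoms.

If \eqref{MNK} is feasible, then rounding an optimal point down to $\Omega$ gives an admissible measure. We may thus report infeasibility if there is none. On a feasible instance, the grid, the binary search and the replacement of $f$ by $\tilde f$ each cost at most $\epsilon/8$. So
\[
F(N)=\int f\,d\mu\ge\OPT-3\epsilon/8.
\]

\emph{Rounding and repair.} The rounding $u$ of $N$ has at most twice as many distinct entries as $\mu$ has atoms, and is computable in polynomial time. Apply Lemma~\ref{lem:repair}(b) to $u$ and $v$, and return the resulting $x$. It is $(2d+1)\gamma$-feasible. With $g$ from Lemma~\ref{lem:round},
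\[
F(x)-F(N)=\int(f'-g)(N_u+\xi-N)+\int(f'-g)(N_x-N_u-\xi)+\int g\,(N_x-N).
\]
In absolute value, the first term is at most $\epsilon/4$ and the second is at most $2\gamma R\epsilon$. Lagrange interpolation at $1/d,\dots,1$ bounds the sum of the absolute coefficients of $g$ by $(2d)^d(B+R\epsilon)$. The third term is at most $(2d+2)\gamma$ times this number. For small $\gamma$ we obtain $F(x)\ge\OPT-3\epsilon/4$.

\emph{A feasible point nearby.} On a feasible instance, Lemma~\ref{lem:repair}(a) gives a feasible $x^\circ$ for which $\xi^\circ=N_{x^\circ}-N_x$ has at most $d-1$ sign changes. Let $q$ be monic with a root at each sign change. Then
\[
\int|q\xi^\circ|=\Big|\int q\xi^\circ\Big|\le2^d(2d+1)\gamma.
\]
By \eqref{eq:small}, small $\gamma$ gives $\|x-x^\circ\|_1\le\min(\delta,\epsilon/(4B))$, and hence $F(x^\circ)\ge\OPT-\epsilon$. All the requirements on $\gamma$ can be met with polynomially many bits.
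\end{proof}

\begin{corollary}[Probit objectives]\label{cor:probit}
Fix rationals $\beta$, $\beta_0$ and $\epsilon>0$, and let $f(t)=\Phi(\beta t-\beta_0)$. The conclusion of Theorem~\ref{thm:main} holds for all instances of \eqref{MNK} with this objective, with $d$ part of the input.
\end{corollary}
\begin{proof}
By \eqref{eq:probit}, one value of $R$ works for all $d$. Since $f$ is entire, a rounded Taylor polynomial of degree $O(\log 2n)$ serves as $\tilde f$.
\end{proof}

Once $d$ exceeds a constant depending on $\beta$ and $\epsilon$, we may take $R=1$, and no integer programming is needed.

\subsection{Hardness of High Precision}
The restriction on $\Lambda/\epsilon$ cannot be removed from Theorem~\ref{thm:main} unless P${}={}$NP. Hardness appears as soon as the sign condition of Theorem~\ref{thm:sign} fails.

\begin{theorem}\label{thm:hard}
With $d$ part of the input and $n,\epsilon$ in binary, it is NP-hard to approximate $\OPT$ within $\epsilon$. This holds for feasible instances of \eqref{MNK} in which $f$ is a given rational polynomial of degree $d+2$, so that $f^{(d+1)}$ changes sign at most once.
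\end{theorem}
\begin{proof}
Let $\phi(y)=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part. This function is even and $1$-Lipschitz, and it is at least half the distance from $y$ to $\Z$.

\emph{A problem in one variable.} Take a graph with vertices $1,2,\dots$, with $e\ge1$ edges and maximum cut $e^*$. Define
\[
\Psi_0(\theta)=\sum_i\deg(i)\,\phi(2\theta_i)+\sum_{\text{edges }ij,\ i>j}\phi(\theta_i-\theta_j+\tfrac12).
\]
Rounding $\theta_i$ to the nearest multiple of $\frac12$ does not increase $\Psi_0$. Its minimum is thus $(e-e^*)/4$, attained at some $\theta^*$ with entries in $\{0,\frac12\}$. Put $L=100e$ and substitute $\theta_i=L^i\tau$. Repeating terms according to their coefficients, we obtain
\[
\Psi(\tau)=\sum_{j=1}^{\nu}\phi(\alpha_j\tau+\gamma_j),\qquad\nu=3e,
\]
with positive integers $\alpha_j$ and with $\gamma_j\in\{0,\frac12\}$. At $\tau=\sum_i\theta_i^*L^{-i}$, each $L^i\tau$ lies in $\theta_i^*+[0,1/L]$ modulo $1$. Hence
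\begin{equation}\label{eq:cut}
0\le\min\Psi-(e-e^*)/4\le5e/L=1/20.
\end{equation}
By periodicity, the minimum is attained in $[1,2]$.

\emph{The instance.} Let $d=2\nu-1$ and
\[
s_j=\frac j{\nu+1},\qquad s_j'=s_j+\frac{\kappa}{\alpha_j^2\prod_{l\ne j}(s_j-s_l)^2},\qquad A(t)=\prod_{j=1}^\nu(t-s_j)(t-s_j').
\]
For small $\kappa>0$, the roots are distinct and lie in $(0,1)$, and $\rho_j=-A'(s_j)$ and $\rho_j'=A'(s_j')$ are positive. Put $\omega_j=1/(\rho_j\alpha_j)$. Then
\[
\kappa\rho_j\omega_j^2=\prod_{l\ne j}\frac{s_j-s_l}{s_j-s_l'}.
\]
Choose $\kappa$, with polynomially many bits, so that all these products are within $1/(100\nu)$ of $1$.

At each root $t$ of $A$ we place $n_t$ variables of the form $t+hy$, for a small $h>0$. At $s_j$ there are $3\alpha_j+1$ variables with $0\le y\le\omega_j$. At $s_j'$ there are $n'$ variables with $|y|\le1$, where $n'\ge3/\rho_j'$ for all $j$ and $\kappa\sum_j4/(\rho_j'n')\le1/400$. For small $h$, the intervals at different roots are disjoint and lie in $[0,1]$, so the bounds are ordered. Put $Y^0_{s_j}=\omega_j\gamma_j$ and $Y^0_{s_j'}=0$, and define
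\[
M_k=\sum_t\big(n_tt^k+hkY_t^0t^{k-1}\big),\qquad f(z)=\int_0^z\big(h\lambda s^d-A(s)\big)\,ds,\qquad\lambda=\frac12\sum_j\rho_j\omega_j^2\alpha_j.
\]
Sums over $t$ run over the roots of $A$. The constants in the $O(\cdot)$ terms below do not depend on $h$, and have computable bounds with polynomially many bits.

\emph{Feasible points.} Let $Y_t$ and $Z_t$ be the sums of $y$ and of $y^2$ over the variables at $t$. The equations read
\[
\sum_t(Y_t-Y_t^0)t^{k-1}=O(h)\qquad(1\le k\le d).
\]
The Vandermonde matrix on the left has full row rank, and its kernel is spanned by $(1/A'(t))_t$. Every feasible point therefore has $Y=Y(\tau)+O(h)$ for some $\tau$, where $Y_t(\tau)=Y_t^0-\tau/A'(t)$. Note that $Y_{s_j}(\tau)/\omega_j=\alpha_j\tau+\gamma_j$.

Conversely, let $\tau\in[1,2]$ and let $Y$ be within $\min_j\min(\omega_j,1/\rho_j')$ of $Y(\tau)$ in the maximum norm. Realize these sums by filling the variables at $s_j$ one at a time and making those at $s_j'$ equal. This point depends continuously on $Y$. Using a right inverse of the Vandermonde matrix, the equations are satisfied whenever $Y=Y(\tau)+h\,\Xi(Y)$, for a continuous map $\Xi=O(1)$. For small $h$, Brouwer's theorem gives such a $Y$. In particular, the instance is feasible.

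\emph{The objective.} Taylor expansion gives
\[
F(x)=\sum_tn_tf(t)+h^2\Big(\lambda\sum_tt^dY_t+\frac12\sum_j\big(\rho_jZ_{s_j}-\rho_j'Z_{s_j'}\big)\Big)+O(h^3).
\]
With $c=Y_{s_j}/\omega_j$, we have $Z_{s_j}\le\omega_j^2(c-\phi(c))$, and equality holds for the points just constructed. Also $Z_{s_j'}\ge0$, and for those points $\rho_j'Z_{s_j'}\le4/(\rho_j'n')+O(h)$. Since $\sum_tt^d/A'(t)=1$, the choice of $\lambda$ cancels the terms that are linear in $\tau$. For a sufficiently small $h$ with polynomially many bits, we conclude that
\[
\Big|\frac{2\kappa}{h^2}(C-\OPT)-\min\Psi\Big|\le\frac1{100},
\]
where $C=\sum_tn_tf(t)+h^2\big(\lambda\sum_tt^dY_t^0+\frac12\sum_j\rho_j\omega_j^2\gamma_j\big)$. By \eqref{eq:cut}, knowing $\OPT$ within $h^2/(200\kappa)$ determines the maximum cut $e^*$.
\end{proof}

\section{Conclusion and Future Work}
Under ordered bounds, power-sum equations can be restored after rounding at a cost that depends on one derivative of the objective and not on the number of variables. The repair can be carried out in time polynomial in $d$ and $\log n$. For a fixed probit objective, this gives any fixed absolute error under any number of moment constraints.

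The main remaining question is the dependence on $\epsilon$. Theorem~\ref{thm:hard} rules out time polynomial in $\log(1/\epsilon)$ for general objectives, unless P${}={}$NP. It does not rule out time polynomial in $\Lambda/\epsilon$. It also uses non-uniform bounds and a varying objective, so high precision for a fixed probit with unrestricted $d$ is not settled here. Neither is the complexity of deciding exact feasibility.

\end{document}
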